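# Convergence of the Conjugate Gradient Method for Optimal Control Problems: Two Counterexamples and a Theorem for Analytic Objectives Under a Decrease Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lasdon, Mitter, and Waren asserted that the Fletcher–Reeves method with exact line search drives the gradient to zero if the objective is bounded below, its second derivative is bounded, and the iterates have a cluster point. Later theory gives this only along a subsequence. This paper shows that the assertion is false. A nonstationary cluster point occurs for a polynomial in two variables when each line is minimized globally, and for a smooth function of three variables when the first local minimum is taken.

A replacement with a stronger conclusion is proved in Hilbert space. The objective is assumed to be bounded below, to have a Lipschitz gradient, to satisfy a compactness condition, and to be analytic with Fredholm Hessian at the stationary cluster points. If the steps eventually achieve a fixed fraction greater than one quarter of the linearly predicted decrease, the whole sequence of controls converges in norm, along a path of finite length and at a polynomial rate. No convexity, nondegeneracy, angle condition, or restart is needed. The examples show that neither analyticity nor the decrease condition can be omitted.

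## I. Introduction

This paper concerns the limiting behavior of the conjugate gradient method of Fletcher and Reeves [1], which Lasdon, Mitter, and Waren [2] carried over to optimal control. Their main result [2, Theorem 3] treats an objective $J$ which is bounded below and has a bounded second derivative. It states that if the iterates have a cluster point $u^*$, then the gradients $g_k$ tend to zero and $u^*$ is stationary. The proof rescales the search direction $s_k$ to have norm $\|g_k\|$ while keeping the identity $(g_k,s_k)=-\|g_k\|^2$. The two are compatible only for steepest descent.

What has been established since is that $\liminf\|g_k\|=0$. This is due to Zoutendijk [3] and Powell [4] for exact searches and to Al-Baali [5] for strong Wolfe searches, with extensions in [6], [7]. Quantitative bounds for strongly convex functions are given in [8]. The standard theory of convergence of the iterates for analytic objectives [9] keeps the search directions away from orthogonality to the gradient, and the Fletcher–Reeves method has no such safeguard. Nonconvergent examples are known for the Polak–Ribière and quasi-Newton methods [4], [10]–[12], and for a vector-valued version of Fletcher–Reeves with inexact steps [13]. These results do not decide whether the statement in [2] is true.

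Section V shows that it is false, whether the line search takes the global minimum or the first local minimum. Hence the lower limit in [3]–[5] cannot be replaced by a limit.

Section III gives conditions under which the conclusion does hold, and under which the controls themselves converge in norm. The principal conditions are analyticity and a lower bound, exceeding $1/4$, on the ratio of actual to predicted decrease. This ratio is $1/2$ for a quadratic objective. The main tool is an approximate form of Euler's identity, valid at degenerate stationary points. Section IV verifies the assumptions on the objective for a class of nonlinear control problems.

## II. Conjugate Gradient Algorithm

### A. Problem Formulation

The control $u$ belongs to a real Hilbert space $H$. After the state has been eliminated, the objective is a continuously differentiable function $J:H\to\mathbb R$ with gradient $g$. Write $g_k=g(u_k)$. Only runs with $g_k\ne0$ for all $k$ need be considered.

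### B. Algorithm

Starting from $u_0$ and $s_0=-g_0$, set

$$u_{k+1}=u_k+\alpha_ks_k,\qquad s_{k+1}=-g_{k+1}+\beta_ks_k,\qquad \beta_k=\|g_{k+1}\|^2/\|g_k\|^2. \tag{1}$$

All steps are *exact*, meaning that $\alpha_k>0$, $J(u_{k+1})<J(u_k)$, and $(g_{k+1},s_k)=0$. This covers both the global minimum and the first local minimum on the line. Put

$$p_k=s_k/\|g_k\|^2,\qquad T_k=\|p_k\|^2,\qquad \tau_k=\alpha_k\|g_k\|^2 .$$

Then $u_{k+1}-u_k=\tau_kp_k$, $(g_k,p_k)=-1$, and

$$p_{k+1}=p_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad T_{k+1}=T_k+\frac1{\|g_{k+1}\|^2}. \tag{2}$$

The decrease predicted by the linear term is $\tau_k$. The *decrease ratio* is

$$c_k=\frac{J(u_k)-J(u_{k+1})}{\tau_k}. \tag{3}$$

Let $\delta_k=T_k^{-1/2}$. By (2), the search direction turns at $u_k$ toward $-g_k$ through an acute angle $\theta_k$, where

$$\tan\theta_k=\delta_{k-1}/\|g_k\|,\qquad \delta_k=\delta_{k-1}\cos\theta_k=\|g_k\|\sin\theta_k. \tag{4}$$

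## III. Convergence

A vector field $W$ will be said to have *expansion at most $a$* if
$$(W(u)-W(v),u-v)\le a\|u-v\|^2$$
for all $u,v$ in its domain. For a quadratic with stationary point $u^*$, the field $W=\frac12(u-u^*)$ has expansion $1/2$ and satisfies Euler's identity $(W,g)=J-J(u^*)$. Theorems 1 and 2 construct a substitute for analytic functions with almost the same constant. Theorem 3 uses it to bound $T_k$.

Three published results are needed.

*(a) Definable sets* [14]. Here "definable" means globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact balls, and it is closed under first-order definitions. It admits definable choice and $C^1$ cell decomposition. A definable function of $h>0$ has a convergent Puiseux expansion at $0$.

*(b) Lipschitz stratifications* [15], [16, Proposition 1.5], a notion due to Mostowski. Let $X$ be a compact subanalytic set of dimension $n$, and let finitely many compact subanalytic subsets be given, one of them a point. There are closed subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^n=X$ and a constant $C$ with the following properties. Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional manifold, whose components are called strata. Each given subset is a union of strata. Call a field *stratified* if it is tangent to the strata. Then a stratified field with Lipschitz constant $\ell$, defined on any set between $X^{j-1}$ and $X^j$, extends to a stratified field on $X$ with Lipschitz constant $C\ell$.

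*(c) Lipschitz selection* [17, Theorem 1.1]. Let a nonempty compact convex subset of $\mathbb R^n$ be assigned to each point of a metric space. If every set of at most $2^n$ points admits a selection with Lipschitz constant $\ell$, the whole space admits one with constant $C_n\ell$.

For $0<h<1$ and $|t|\le1$, write

$$\Lambda=\log(1/h),\qquad \lambda(t)=\frac{\log\max(|t|,h)}{\log h}\in[0,1].$$

### Theorem 1

Let $B\subset\mathbb R^n$ be a closed ball about $0$ of diameter at most $1$, and let $K$ be the concentric ball of half the radius. Let $f$ be analytic near $B$, with $|f|\le1$ on $B$. There is a constant $C$ with the following property. For each $\eta\in(0,1/10)$ there is $b\in(0,\eta]$ such that, for every sufficiently small $h$, some field $V:K\to\mathbb R^n$ satisfies

1) $|V|\le Ch^b$ and $\operatorname{Lip}V\le C$;
2) $V$ has expansion at most $\frac12+C\eta$;
3) $|(V,\nabla f)-\lambda(f)f|\le C\eta\,(|f|+h+|\nabla f|^2)$ on $K$.

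*Proof:* Constants $C$, and those implied by $O$, depend only on $f$ and $B$. Constants $M$ may also depend on $\eta$. The number $h$ is small in terms of $\eta$.

*Step 1: Fields that nearly preserve $f$.* Identify $B$ with $B\times\{0\}\subset\mathbb R^{n+1}$. Apply (b) to the union $X$ of $B$ and the graph of $f|_B$, the given subsets being $B$, the graph, and $\{0\}$. Let $\operatorname{Tan}(z)$ be the tangent space at $z$ of the stratum through $z$.

Let $z\in X^j\setminus X^{j-1}$ and $e\in\operatorname{Tan}(z)$. Extending the field which is $0$ on $X^{j-1}$ and $e$ at $z$ gives a stratified $Z$ with

$$Z(z)=e,\qquad \operatorname{Lip}Z\le C|e|/\operatorname{dist}(z,X^{j-1}). \tag{5}$$

For $j=0$ one has $e=0$ and takes $Z=0$.

Every stratified $Z$ takes values in $\mathbb R^n$ on $B$, and is orthogonal to $(\nabla f(x),-1)$ at $(x,f(x))$. Comparing its values at $(x,0)$ and $(x,f(x))$ gives

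$$|(Z(x),\nabla f(x))|\le C\operatorname{Lip}(Z)\,|f(x)|,\qquad x\in B. \tag{6}$$

*Step 2: Good scales.* For $x\in K$ let

$$R_x=\{|z-x|:\ z\in X,\ \operatorname{dist}(z-x,\operatorname{Tan}(z))>\eta|z-x|\}.$$

For $\rho\in R_x$ choose such a point $z=x+\rho\omega$, $|\omega|=1$, definably in $(x,\rho)$. By cell decomposition, $R_x$ consists of at most $M$ points and intervals. On each interval $z$ is $C^1$ in $\rho$ and stays in one stratum, and each coordinate of $\omega$ is monotone. There $\omega+\rho\omega'\in\operatorname{Tan}(z)$, so $\rho|\omega'|>\eta$. Hence $\int d\rho/\rho\le2(n+1)/\eta$ on each interval.

Call an integer $m$ *good for $x$* if, with $r=e^{-m}$, the interval $[\eta r,r/\eta]$ contains no point of $R_x$ and none of the numbers $\operatorname{dist}(x,X^j)$. For each $x$, all but at most $M$ integers are good. (Counting bad scales in this way is familiar from quantitative stratification [18].)

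*Step 3: A field for each scale.* Let $r=e^{-m}$ be small. For $y\in B$ take the least $j$ with $\operatorname{dist}(y,X^j)\le2r$, and let $\pi(y)$ be a measurably chosen nearest point of $X^j$. Let $P$ be the projection onto $\mathbb R^n$. Let $\varphi_r$ be a standard nonnegative mollifier supported in the ball of radius $r/2$. Near $K$ define

$$F_m=\varphi_r*(\mathrm{id}-P\pi),\qquad E_m=I-DF_m=D(\varphi_r*P\pi).$$

Since $|y-P\pi(y)|\le 2r$,

$$|F_m|\le2r,\qquad |DF_m|\le C,\qquad |D^2F_m|\le C/r. \tag{7}$$

Suppose $m$ is good for $x$, and let $j$ be least with $\operatorname{dist}(x,X^j)<\eta r$. Then $\operatorname{dist}(x,X^{j-1})>r/\eta$. For $|y-x|\le r$, therefore, $\pi(y)$ is a nearest point of this one set $X^j$. Nearest-point maps satisfy $(\pi(y)-\pi(y'),y-y')\ge0$, and mollification preserves this inequality. Thus

$$(DF_m(x)e,e)\le|e|^2\qquad\text{for all }e\in\mathbb R^n. \tag{8}$$

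Moreover, $z=\pi(y)$ satisfies $|z-x|\le3r$ and $\operatorname{dist}(z,X^{j-1})\ge r/(2\eta)$. Since $m$ is good, $z-x$ is within $3\eta r$ of its projection on $\operatorname{Tan}(z)$. Apply (5) to this projection. It follows that $P\pi(y)-x$ lies within $C\eta r$ of the value at $x$ of a stratified field with Lipschitz constant at most $C\eta$.

The vectors with this last property form a convex symmetric set. For each coordinate vector $e_\nu$,

$$E_m(x)e_\nu=\int\partial_\nu\varphi_r(x-y)\,(P\pi(y)-x)\,dy,\qquad \int|\partial_\nu\varphi_r|\le C/r.$$

Consequently there are stratified fields $Z_1,\dots,Z_n$, depending on $x$ and $m$, with

$$\operatorname{Lip}Z_\nu\le C/r,\qquad |Z_\nu(x)-E_m(x)e_\nu|\le C\eta. \tag{9}$$

*Step 4: Velocities for finitely many points.* Let $x_1,\dots,x_N\in K$, where $N\le2^n$ and $r_{ij}=|x_i-x_j|\ge h$ for $i\ne j$. Write $f_i=f(x_i)$. It is claimed that for some $b\in(0,\eta]$ and all small $h$, uniformly in the points, there are vectors $v_i$ with $|v_i|\le h^b$ and

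$$\begin{aligned}|v_i-v_j-\lambda(r_{ij})(x_i-x_j)|&\le\eta r_{ij},\\ |(v_i,\nabla f(x_i))-\lambda(f_i)f_i|&\le\eta(|f_i|+h).\end{aligned} \tag{10}$$

Inequalities involving rational powers of $h$ cover the set of all $(h,x_1,\dots,x_N)$ by finitely many definable pieces, on each of which every $\lambda(r_{ij})$ and $\lambda(f_i)$ is within $\eta/4$ of a constant. On one piece, consider (10) with these constants in place of the values of $\lambda$, and with $\eta/2$ in place of $\eta$. Its solutions also solve (10). Let $\mu$ be the smaller of $1$ and the infimum of $\max|v_i|$ over these solutions. Let $\mu^*(h)$ be the supremum of $\mu$ for fixed $h$, taken as $0$ on an empty fiber. Both functions are definable.

If $\mu^*(h)$ does not tend to $0$, the piece contains a definable curve $h\mapsto(x_i(h))$ along which $\mu$ is bounded away from $0$. Put $v_i=hx_i'(h)$. Differentiating the Puiseux expansions gives $v_i\to0$ and

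$$v_i-v_j=\lambda(r_{ij})(x_i-x_j)+o(r_{ij}),$$

because $\lambda(r_{ij})$ tends to the leading exponent of $x_i-x_j$. Likewise

$$(v_i,\nabla f(x_i))=h\,\frac{df_i}{dh}=\lambda(f_i)f_i+o(|f_i|+h).$$

(If $f_i$ vanishes identically or has leading exponent greater than $1$, both $h\,df_i/dh$ and $f_i$ are $o(h)$.) Thus $\mu\to0$ along the curve, a contradiction. Hence $\mu^*\to0$. Its Puiseux expansion gives $\mu^*<h^b$ for some $b>0$, and the claim follows.

*Step 5: Comparison with the sum over scales.* Define

$$V^0=\Lambda^{-1}\sum_{b\Lambda\le m\le\Lambda}F_m .$$

Take points as in Step 4. Call $m$ *admissible* if it is good for every $x_i$ and no $r_{ij}$ lies in $[\eta r,r/\eta]$, where $r=e^{-m}$. At most $M$ integers are inadmissible.

For admissible $m$, the relation $r_{ij}<\eta r$ is an equivalence relation. Choose a point $x$ in each class, take the fields (9) at $x$, and set

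$$t_i^m=\sum_\nu(x_i-x)_\nu\,Z_\nu(x_i)$$

for $x_i$ in that class. For inadmissible $m$ set $t_i^m=0$. By (6), (7), and (9),

$$|t_i^m|\le Cr,\qquad |(t_i^m,\nabla f(x_i))|\le C\eta|f_i|. \tag{11}$$

Put $G_i^m=F_m(x_i)+t_i^m$. If $m$ is admissible and $x_i,x_j$ are in the same class, (7) and (9) give

$$\begin{aligned}t_i^m-t_j^m&=E_m(x)(x_i-x_j)+O(\eta r_{ij}),\\ F_m(x_i)-F_m(x_j)&=DF_m(x)(x_i-x_j)+O(\eta r_{ij}).\end{aligned}$$

Hence $G_i^m-G_j^m=x_i-x_j+O(\eta r_{ij})$. If they are in different classes, $|G_i^m-G_j^m|\le Cr\le C\eta r_{ij}$. If $m$ is inadmissible, $|G_i^m-G_j^m|\le Cr_{ij}$.

The first case occurs for $\lambda(r_{ij})\Lambda+O(b\Lambda+M)$ of the integers in $[b\Lambda,\Lambda]$. Summing over this range, set

$$w_i=v_i-\Lambda^{-1}\sum_mG_i^m .$$

Then (10) gives $|w_i-w_j|\le C\eta r_{ij}$. Also $V^0(x_i)+w_i=v_i-\Lambda^{-1}\sum_m t_i^m$, so (10) and (11) give

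$$|w_i|\le Ch^b,\qquad |(V^0(x_i)+w_i,\nabla f(x_i))-\lambda(f_i)f_i|\le C\eta(|f_i|+h). \tag{12}$$

*Step 6: Selection and truncation.* Condition (12) confines $w_i$ to a compact convex set which does not depend on the other points. Apply (c) on a maximal $h$-separated subset of $K$, and extend the selection coordinate by coordinate. This gives a field $w$ on $K$ with $|w|\le Ch^b$ and $\operatorname{Lip}w\le C\eta$, satisfying (12) on the subset.

The field $V^0+w$ has property 1. Every point of $K$ is within $h$ of the subset, and $t\mapsto\lambda(t)t$ has Lipschitz constant at most $2$. So the second inequality of (12) holds throughout $K$, with an added error $O(h|\nabla f|+h^{1+b})$.

Obtain $V$ from $V^0+w$ by deleting the terms with $m>(\frac12+\eta)\Lambda$. Property 1 persists. The added error in $(V,\nabla f)$ is at most

$$Ch^{1/2+\eta}|\nabla f|\le Ch^\eta(h+|\nabla f|^2),$$

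so property 3 holds. At most $(\frac12+\eta)\Lambda$ terms remain, and at each point all but $M$ of them satisfy (8). The expansion of $V$ is therefore at most $\frac12+\eta+CM/\Lambda+\operatorname{Lip}w$, which gives property 2. ∎

### Theorem 2

Let $J$ be analytic near a stationary point $u^*\in H$. Suppose that its Hessian there is Fredholm, that is, has finite dimensional kernel and closed range. For every $\varepsilon>0$ there are a ball $U$ about $u^*$ and a number $b>0$ with the following property. For all small $h$, some field $W$ on $U$ has $\|W\|\le h^b$, has expansion at most $\frac12+\varepsilon$, and satisfies

$$(W,g)\ge(1-\varepsilon)h-\varepsilon\|g\|^2\qquad\text{wherever } h\le J-J(u^*)\le2h. \tag{13}$$

*Proof:* Take $u^*=0$ and $J(0)=0$. The Lyapunov–Schmidt reduction is used, as in [19]. Let $x$ range over the kernel of the Hessian and $y$ over its orthogonal complement. The implicit function theorem gives an analytic map $\psi$ into the complement, with $\psi(0)=0$ and $D\psi(0)=0$, such that

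$$J(x+\psi(x)+y)=f(x)+Q(x,y),\qquad Q(x,0)=0,\quad \nabla_yQ(x,0)=0.$$

Taylor's formula, and invertibility of the Hessian on the complement, give near the origin

$$|Q|+|\nabla_xQ|\le C\|y\|^2,\qquad (y,\nabla_yQ)=2Q+O(\|y\|^3),\qquad \|y\|+|\nabla f|\le C\|g\|. \tag{14}$$

Take $V$ and $b$ from Theorem 1. If the kernel is trivial, take $V=0$ and $b=\eta$. Put

$$Y(y)=\tfrac12\max\{\lambda(\|y\|^2)-b,\,0\}\,y .$$

This field vanishes for $\|y\|\ge h^{b/2}$ and has Lipschitz constant at most $\frac12+1/\Lambda$. At $u=x+\psi(x)+y$ define

$$W(u)=V(x)+D\psi(x)V(x)+Y(y).$$

Choose $U$ so that $\|D\psi\|\le\eta$ there. For small $h$, $\|W\|\le Ch^{b/2}$ and the expansion of $W$ is at most $\frac12+C\eta$. Here and below $C$ is independent of $\eta$.

Suppose $h\le J\le2h$, and let $\sigma=\max(h,\|y\|^2)$. Then $|f|\le C\sigma$ and $\sigma\le h+C\|g\|^2$. Theorem 1 and (14) give

$$\begin{aligned}(W,g)&=(V,\nabla f+\nabla_xQ)+(Y,\nabla_yQ)\\&=\lambda(f)f+\lambda(\sigma)Q+O(\eta)(h+\|g\|^2).\end{aligned}$$

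With $t=\max(|f|,h)\le C\sigma$,

$$|\lambda(f)-\lambda(\sigma)|\,|f|\le t\,|\log(t/\sigma)|/\Lambda\le C\sigma/\Lambda.$$

Also

$$\lambda(\sigma)(f+Q)\ge\lambda(\sigma)h=h-h\log(\sigma/h)/\Lambda\ge h-\sigma/\Lambda.$$

Hence $(W,g)\ge h-C\eta(h+\|g\|^2)$ for small $h$. Choose $\eta$ with $C\eta\le\varepsilon$, and replace $b$ by $b/3$. ∎

The convergence theorem can now be proved.

### Theorem 3

Let $\{u_k\}$ be generated by (1) with exact steps. Assume that

1) $J$ is bounded below, and $g$ has Lipschitz constant $L$ on $\{J\le J(u_0)\}$;
2) every subsequence of $\{u_k\}$ along which $g_k\to0$ has a cluster point;
3) $J$ is analytic near each stationary cluster point, with Fredholm Hessian at that point;
4) $\liminf c_k>1/4$.

Then $\sum\|u_{k+1}-u_k\|<\infty$, and $u_k$ converges in norm to a point $u^*$ with $g(u^*)=0$. Moreover, for some $\kappa>0$,

$$J(u_k)-J(u^*)=O(k^{-1-2\kappa}),\qquad \|u_k-u^*\|+\|g_k\|=O(k^{-\kappa}). \tag{15}$$

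*Proof:* Let $J_\infty=\lim J(u_k)$ and $h_k=J(u_k)-J_\infty>0$. Fix $c>1/4$ such that $c_k\ge c$ for large $k$. Since $(g_{k+1}-g_k,p_k)=1$, for large $k$

$$1\le L\tau_kT_k,\qquad h_k-h_{k+1}\ge c\tau_k. \tag{16}$$

Thus $\sum1/T_k<\infty$, and (2) gives $\liminf\|g_k\|=0$. This is Zoutendijk's argument. By assumption 2, the set $\mathcal K$ of stationary cluster points is nonempty. It is also compact, since any sequence in $\mathcal K$ can be approximated by a subsequence of iterates whose gradients tend to zero. On $\mathcal K$, $J=J_\infty$.

For $0<\varepsilon<1/2$ put

$$\chi=\frac{\frac12+2\varepsilon+\varepsilon L}{c(1-\varepsilon)},\qquad q=1-\varepsilon\chi-\varepsilon^2 .$$

As $\varepsilon\to0$, $\chi\to1/(2c)<2$. Hence $\varepsilon$ can be fixed so that

$$q(1+\varepsilon)^2>1. \tag{17}$$

Choose finitely many balls from Theorem 2, with fields $W_i$, such that the concentric open balls of one third the radius cover $\mathcal K$. Let $\mathcal O$ be the union of these smaller balls, and let $b\le1/2$ be a common exponent. Take Lipschitz functions $\zeta_i\ge0$, supported in the concentric balls of two thirds the radius, with $\sum\zeta_i\le1$ everywhere and equality on $\mathcal O$.

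The field $W=\sum\zeta_iW_i$ satisfies $\|W\|\le h^b$. Its expansion is at most $\frac12+\varepsilon+O(h^b)\le\frac12+2\varepsilon$ for nearby pairs of points, and hence for all pairs, by subdividing segments. For small $h$,

$$(W(u_k),g_k)\ge(1-\varepsilon)h-\varepsilon\|g_k\|^2\qquad\text{if }h\le h_k\le2h. \tag{18}$$

Inside $\mathcal O$ this follows from (13). Outside $\mathcal O$ it follows from $\|W\|\le h^b$, because assumption 2 bounds $\|g_k\|$ away from zero there. From (18) and $\|W\|\le h^b$ one also obtains

$$\|g_k\|^{-2}\le16h^{2b-2}\qquad\text{if }h\le h_k\le2h. \tag{19}$$

Let $a_j=(1+\varepsilon)^{-j}$ and $S_j=\max\{T_k:h_k\ge a_j\}$. Take $h=a_j$ with $j$ large. Let $l$ be any index with $h\le h_l<(1+\varepsilon)h$, and let $m$ be the first such index. For $m\le k<l$, (2) and (18) give

$$(W(u_{k+1}),p_{k+1})-(W(u_k),p_k)\le(\tfrac12+2\varepsilon)\tau_kT_k-(1-\varepsilon)h(T_{k+1}-T_k)+\varepsilon .$$

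By (16), $\varepsilon\le\varepsilon L\tau_kT_k$ and $\sum_{m\le k<l}\tau_k\le\varepsilon h/c$. Summing, and using $T_k\le T_l$, gives

$$T_l\le T_m+\varepsilon\chi T_l+4h^{b-1}T_l^{1/2}\le T_m+(\varepsilon\chi+\varepsilon^2)T_l+4\varepsilon^{-2}h^{2b-2}.$$

By (2) and (19), $T_m\le S_{j-1}+16h^{2b-2}$. Therefore

$$qS_j\le S_{j-1}+Ca_j^{2b-2}, \tag{20}$$

with $C$ independent of $j$. This also holds when no index $l$ exists.

By (17) there is $\gamma\in(1-b,1)$ with $\rho=q(1+\varepsilon)^{2\gamma}>1$. Then (20) gives $\rho S_ja_j^{2\gamma}\le S_{j-1}a_{j-1}^{2\gamma}+C$. So $S_ja_j^{2\gamma}$ is bounded, and

$$T_k\le Ch_k^{-2\gamma}. \tag{21}$$

By (16) and (21),

$$\|u_{k+1}-u_k\|=\tau_kT_k^{1/2}\le C(h_k-h_{k+1})h_k^{-\gamma}\le C\int_{h_{k+1}}^{h_k}t^{-\gamma}\,dt. \tag{22}$$

The path thus has finite length. Its limit $u^*$ belongs to $\mathcal K$, and $\|u_k-u^*\|=O(h_k^{1-\gamma})$.

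Finally, (16) and (21) bound $h_k-h_{k+1}$ below by a positive multiple of $h_k^{2\gamma}$. Hence $h_k^{1-2\gamma}$ grows at least linearly in $k$. Together with $\|g_k\|\le L\|u_k-u^*\|$, this gives (15) with $\kappa=(1-\gamma)/(2\gamma-1)$. ∎

Assumption 4 is a condition on the run, but it involves only quantities already computed. If the method is restarted when it fails, the conclusion stated in [2] is recovered.

### Theorem 4

Fix $c\in(1/4,1/2)$, and modify (1) by setting $\beta_k=0$ whenever $c_k<c$. Let each step go to the global minimum or the first local minimum on its line. Under assumptions 1–3 of Theorem 3, $g_k\to0$.

*Proof:* If there are finitely many restarts, apply Theorem 3 from the last one. Suppose there are infinitely many. The steepest descent step from a restart point decreases $J$ by at least $\|g_k\|^2/(2L)$, so $g_k\to0$ along the restart points.

Repeat the proof of (20), taking for $m$ the later of the index used there and the last restart index not exceeding $l$. The steps $m\le k<l$ satisfy (2) and (16). At a restart $T_m=\|g_m\|^{-2}$, so the bound on $T_m$ remains valid. Hence (21) holds, and (22) holds for every step with $c_k\ge c$.

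Each iterate is joined to the latest restart point by such steps, and their total length tends to zero. Since $g$ is Lipschitz, $g_k\to0$. ∎

The test never causes a restart on a quadratic objective, so conjugacy is retained in that case.

## IV. Control-Affine Case

In finite dimensions, assumptions 1–3 hold for every analytic $J$ for which $\{J\le J(u_0)\}$ is bounded. They also hold for the following problem on $H=L^2(t_0,t_f)$:

$$\text{minimize}\quad J(u)=\phi(x(t_f))+\int_{t_0}^{t_f}\big(l(x)+ru^2\big)\,dt,\qquad r>0,$$

$$\text{subject to}\quad \dot x=f_0(x)+uf_1(x),\qquad x(t_0)\text{ given}.$$

Here $f_0,f_1,l,\phi$ are analytic, and $l,\phi$ are bounded below. The state is assumed to exist and remain uniformly bounded as $u$ ranges over any bounded set.

Indeed, the sets $\{J\le\text{const}\}$ are bounded, and $J$ is analytic by the implicit function theorem. If $\xi$ is the adjoint trajectory, then

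$$g(u)=2ru+\xi^{\mathsf T}f_1(x).$$

By Gronwall's inequality, the second term is Lipschitz on bounded sets and maps them into bounded sets of the Sobolev space $H^1$. It is therefore a compact map into $L^2$, and its derivative is compact. These facts give assumptions 1–3.

The class includes Examples 1 and 3 of [2]. In the latter, the bound on the state follows from $\frac12\frac{d}{dt}(x_1^2+x_2^2)\le x_1^2+x_1u$.

## V. Counterexamples

### A. Introduction

In both examples the iterates approach a polygon, a device used for other methods in [4], [10], [11]. Here the gradient must tend to zero at the corners. The nonstationary cluster point is placed in the interior of a side, where the path turns only slightly.

Each example is also a control problem. Take $\dot x_i=e_i(t)u$ and $x(t_0)=0$, with orthonormal functions $e_i$, and use the given function as terminal cost. The iteration then takes place in the span of the $e_i$.

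### B. Global Minimization on Each Line

### Theorem 5

There are a polynomial $J$ on $\mathbb R^2$, tending to $+\infty$ at infinity, and a starting point with the following property. Each $\alpha_k$ in (1) is the unique minimizer of $J(u_k+\alpha s_k)$ over all real $\alpha$, and $\{u_k\}$ has a nonstationary cluster point.

*Proof:* *Step 1: The polynomial.* Take a regular hexagon of side $5$, traversed counterclockwise. Let $A,C$ be consecutive vertices, and let $B$ lie on $AC$ with $|AB|=2$. For each side use a coordinate $x$ along it and a coordinate $y$ along its outward normal.

At each vertex, in the coordinates of the incoming side centered there, prescribe the Taylor polynomial through degree three to be $\frac12(9x^2+y^2)$. At $B$ prescribe it to be

$$a\left(-y+\tfrac52x^2+\mu xy\right),\qquad a=6\sqrt3/5,$$

where the constant $\mu$ is fixed after (24).

Take any polynomial with these data and add $M\prod_w|u-w|^{2N}$, the product running over the seven marked points. Choose $N\ge2$ large, and then $M$ large. The resulting $J$ has the same data, tends to infinity, and is positive on the six extended sides except at the marked points. On a line close to an extended side, $J$ therefore has one nondegenerate local minimum near each marked point of that side. The least of these is the global minimum on the line.

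*Step 2: Estimates at a vertex.* Associate with the $k$th search line the number $t=\delta_k/\sqrt3$. Call the $y$ coordinate of the line, at a given $x$, its *offset*. All lines retained below have offsets $O(t)$ along their side. The implied constants depend only on $J$, and $\delta_0$ is chosen small.

Minimizing the prescribed quadratic on such a line gives the following.

- With offset $o$ at the terminal vertex, the local minimum value there is $o^2/2+O(t^3)$. If $o$ is comparable to $t$, the minimizer has $x=O(t^2)$ and $\|g\|=o+O(t^3)$. If in addition the line has slope $O(t^2)$, then $x=O(t^3)$.
- With offset $o$ at the initial vertex, the local minimum value there is $3o^2/2+O(t^3)$.

Suppose a step ends near a vertex, with *terminal ratio* $o/t\in[0.9,1.1]$. By (4), the path turns inward through the angle

$$\theta=\arctan(\sqrt3\,t/o)+O(t^2). \tag{23}$$

If the next line also has offsets $O(t)$, then $\theta=\pi/3+O(t)$. In that case $o=t+O(t^2)$, and the next line has parameter $t'=t/2+O(t^2)$ and initial offset $t'+O(t^2)$.

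*Step 3: Nested intervals.* A decreasing sequence of compact intervals of starting points will be constructed. On each interval the steps taken so far depend continuously on the starting point, and the terminal ratio of the current line has range exactly $[0.9,1.1]$.

To begin, take $u_0$ near $C$ with $g_0=-\delta_0d$. The unit vector $d$ ranges within one degree of the direction of the side leaving $C$. This is possible because $g$ is locally invertible at $C$. By the intermediate value theorem, some subinterval gives terminal ratios with range $[0.9,1.1]$. The initial offset is then $2t/3+O(t^2)$. To leading order the local minimum values are $2t^2/3$ at the initial vertex and at most $0.605t^2$ at the terminal vertex. So the step ends near the terminal vertex.

As the terminal ratio ranges over $[0.9,1.1]$, the angle (23) covers $[58^\circ,62^\circ]$. If the next side is not $AC$, a subinterval can therefore be chosen on which the next terminal ratio again has range $[0.9,1.1]$. The two local minimum values are now $3t^2/2$ and at most $0.605t^2$, so this step too ends near the terminal vertex. It remains to carry the induction from $A$ to the side following $C$.

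*Step 4: From $A$ to $B$.* Center the coordinates at $B$, and write the line leaving $A$ as

$$y=-\omega t^2-\sigma x .$$

Choose a subinterval on which $\omega$ has range $[0.4,0.5]$. By Step 2, $\sigma=t/2+O(t^2)$. The line arriving at $A$ has slope $O(t^2)$, since its two end offsets agree to that order. The turning angle at $A$ is thus $\theta_A=\pi/3+t/2+O(t^2)$. By (4), the offset at $A$ of the departing line is

$$\sqrt3\,t\cot\theta_A+O(t^3)=t-\frac2{\sqrt3}t^2+O(t^3).$$

This equals $2\sigma-\omega t^2$, so

$$\sigma=\frac t2+\Big(\frac\omega2-\frac1{\sqrt3}\Big)t^2+O(t^3).$$

The local minimizer near $B$ has $x=-t/10+O(t^2)$ and $\|g\|=a(1+\mu t/10)+O(t^2)$. Up to $O(t^3)$, the local minimum values near $A,B,C$ are

$$\tfrac32t^2,\qquad a\big(\omega-\tfrac1{40}\big)t^2<t^2,\qquad \tfrac98t^2 .$$

Hence the step ends near $B$.

*Step 5: From $B$ past $C$.* By (4), the path now turns outward through

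$$\theta_B=\tfrac56t\,(1-\mu t/10)+O(t^3),$$

and $t$ changes by $O(t^3)$. Along the side, the new line is

$$y=-\omega t^2-\sigma x+\theta_B(x+t/10)+O(t^3).$$

Its slope is $t/3+O(t^2)$. Its offset at $C$, where $x=3$, is

$$t+et^2+O(t^3),\qquad e=\sqrt3+\frac1{12}-\frac\mu4-\frac{5\omega}2. \tag{24}$$

The constant $\mu$ is chosen so that $e=-4/(3\sqrt3)$ when $\omega=0.45$.

Up to $O(t^3)$, the local minimum values on this line near $A,B,C$ are

$$\tfrac23t^2,\qquad a\big(\omega-\tfrac{17}{180}\big)t^2>0.6t^2,\qquad \tfrac12t^2 .$$

So the step ends near $C$. By (23), the turning angle there is $\pi/3-\sqrt3\,et/4+O(t^2)$. Relative to the following side, the next line has slope $(1/3+\sqrt3\,e/4)t+O(t^2)$. Its parameter and its initial offset both equal $t/2+O(t^2)$. Its terminal ratio is therefore

$$1+10\Big(\frac13+\frac{\sqrt3}4e\Big)+O(t)=1-\frac{25\sqrt3}4(\omega-0.45)+O(t).$$

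This covers $[0.9,1.1]$ as $\omega$ ranges over $[0.4,0.5]$. Passing to a subinterval completes the induction.

Choose $u_0$ in the intersection of all the intervals. The number $t$ is nearly halved at every vertex, so $t\to0$. Every seventh iterate then tends to $B$, where $\|g\|=a\neq0$. ∎

The polynomial can be changed smoothly to a constant outside a large disk without affecting the run. It then satisfies every hypothesis of [2, Theorem 3]. It also satisfies assumptions 1–3 of Theorem 3 above, while $c_k\to0$.

### C. First Local Minimum on Each Line

### Theorem 6

There are a compactly supported $C^\infty$ function $J$ on $\mathbb R^3$ and a bounded run of (1) with the following properties. Every step ends at the first stationary point on its ray, this point is a strict local minimum on the line, and $c_k=1/2$. The run has a nonstationary cluster point.

*Proof:* *Step 1: The path.* Take a regular hexagon of side $2$ in the plane $z=0$. Let $a_i$, $i\ge0$, lie above its successive vertices at height $1/(i+10)$. Fix a side other than the first, with midpoint $B$ and outward horizontal unit normal $\nu$. Whenever $a_ia_{i+1}$ lies above this side, insert the vertex $\frac12(a_i+a_{i+1})+\epsilon_i\nu$, with $0<\epsilon_i<0.01$.

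Call the resulting vertices $u_k$. Let $d_k$ and $\ell_k$ be the unit direction and the length of $u_{k+1}-u_k$. Write

$$d_k=\cos\theta_k\,d_{k-1}+\sin\theta_k\,m_k,$$

where $m_k$ is a unit vector orthogonal to $d_{k-1}$. Define

$$\delta_0=10^{-3},\quad \delta_k=\delta_{k-1}\cos\theta_k,\qquad g_0=-\delta_0d_0,\quad g_k=-\frac{\delta_k}{\sin\theta_k}\,m_k .$$

Then $p_k=d_k/\delta_k$ satisfies (2), and $(g_k,d_{k-1})=0$.

At the points $a_i$ the turning angles lie between $50^\circ$ and $70^\circ$. So $\delta_k$ decays geometrically, consecutive values are comparable, and $g_k=O(\delta_k)$ at these points. At the inserted vertices choose the $\epsilon_i$ successively, by the intermediate value theorem, so that $\tan\theta_k=\delta_{k-1}$. There

$$\|g_k\|=1,\qquad \epsilon_i=O(\delta_k),\qquad g_k=\nu+O(\delta_k).$$

*Step 2: Values on the path.* Put $\kappa_k=\delta_k/\ell_k$ and $h_k=\frac12\sum_{i\ge k}\delta_i\ell_i=O(\delta_k)$. On the path define

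$$\Phi(u_k+\sigma d_k)=h_k-\delta_k\sigma+\tfrac12\kappa_k\sigma^2,\qquad0\le\sigma\le\ell_k. \tag{25}$$

The quadratic polynomial

$$Q_k(u_k+w)=h_k+(g_k,w)+\tfrac12\kappa_{k-1}|w|^2+\frac{\kappa_k-\kappa_{k-1}}{\sin2\theta_k}(w,d_{k-1})(w,m_k)$$

agrees with $\Phi$ on both segments meeting at $u_k$. For $k=0$ use $h_0+(g_0,w)+\frac12\kappa_0|w|^2$.

Let $y(u)=(u-B,\nu)$. Put $F_k=Q_k$ at the points $a_i$, and $F_k=Q_k-y$ at the inserted vertices. At the latter $\ell_k=\ell_{k-1}$, so $\kappa_k-\kappa_{k-1}=O(\delta_k\theta_k^2)$. In both cases all coefficients of $F_k$ are $O(\delta_k)$.

*Step 3: Extension.* Let $G=\zeta y$, where $\zeta$ is a smooth function of horizontal position, equal to $1$ within $1/4$ of $B$ and to $0$ beyond $1/2$. Height decreases strictly along the path, with gaps between vertices of order $k^{-2}$. Thus $\Phi-G$ on the path is a function $P(z)$ of height alone.

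On each segment which meets the support of $G$, the function $y$ is affine and $O(\delta_k)$. It follows that $P^{(j)}=O(\delta_kk^{2j})$ on the $k$th segment, for each fixed $j$.

Choose smooth cutoffs $\zeta_k(z)$ with disjoint supports, equal to $1$ near the height of $u_k$, and with $\zeta_k^{(j)}=O(k^{2j})$. Make the supports so short that the corresponding parts of the path lie within $1/10$ of $u_k$. Let $\zeta_0=1$ above the starting height. Define $J=G$ for $z\le0$, and

$$J=G+\Big(1-\sum_k\zeta_k\Big)P+\sum_k\zeta_kF_k\qquad\text{for }z>0 .$$

Since $\delta_k$ decays geometrically, every derivative of $J-G$ tends to zero as $z\downarrow0$, uniformly on bounded sets. Hence $J$ is $C^\infty$. Multiply it by a compactly supported cutoff equal to $1$ on a large ball.

By construction, $J=\Phi$ on the path and $J=Q_k$ near $u_k$. So $g(u_k)=g_k$, and the path is a run of (1). The assertions about the steps follow from (25) and the form of $Q_{k+1}$. The inserted vertices tend to $B$, and $g(B)=\nu$. ∎

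This example satisfies the hypotheses of [2, Theorem 3], and all those of Theorem 3 above except analyticity. Its steps also satisfy the strong Wolfe conditions for all parameter values allowed in [5].

## VI. Conclusion

Under the hypotheses of [2], the gradients of the Fletcher–Reeves method need not tend to zero, and a cluster point need not be stationary. Under the four assumptions of Theorem 3, the unmodified method converges in norm to a single stationary control, even if that control is degenerate or not isolated. The three assumptions other than the decrease condition hold for the control problems of Section IV. With the restart test of Theorem 4, those three suffice for convergence of the gradients.

Two questions are not settled here. One is whether $1/4$ is the least possible threshold. The other is whether, for analytic objectives, the decrease condition can be omitted when every search stops at the first local minimum.
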